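# Isotonic Estimation via Partitioning: Near-Linear Time and Local Optimality up to Logarithms on Every DAG

Claude

*Autonomous unpublished manuscript*

**Abstract** An algorithm is given for estimating an isotonic function $f$ on an arbitrary connected directed acyclic graph (DAG), with $n$ vertices and $m$ edges, from one noisy value per vertex. The noise is independent and its level $\sigma$ is known. It is either Gaussian, or sub-Gaussian with $f$ known to lie in $[0,\sigma]$. In $O(m\log^4 n)$ time the algorithm produces an interval at each vertex. With probability at least $1-1/n$ these intervals contain $f$ and are *irreducible*. This means that, for every $\delta$, if $K$ of them have width at least $\delta$, then any estimator given the intervals and new Gaussian data is expected to err by $\Omega(\delta/\log^{5/2}n)$ at $\Omega(K/\log^2 n)$ vertices for some isotonic function within the intervals. Thus one estimate is locally minimax, up to polylogarithmic factors, at every $f$, on every DAG, in every $L_p$ metric with $1\le p<\infty$. Ordinary $L_p$ isotonic regression can be polynomially less accurate at almost all vertices, even on a tree.

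**Keywords** Isotonic regression · Partitioning · Confidence band · Local minimax · DAG · Multidimensional

## 1 Introduction

Let $G=(V,E)$ be a connected DAG with $n\ge2$ vertices and $m$ edges. Write $u\preceq v$ if $v$ is reachable from $u$, and $u\prec v$ if in addition $u\ne v$. A function $f$ on $V$ is *isotonic* if $u\preceq v$ implies $f_u\le f_v$. The data are
$$y_v=f_v+\xi_v ,$$
where $f$ is an unknown isotonic function and the $\xi_v$ are independent. The noise is *Gaussian* if each $\xi_v$ is $N(0,\sigma^2)$, and *sub-Gaussian* if $\mathbb E e^{\theta\xi_v}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. Throughout, $\sigma$ is known.

The usual estimate of $f$ is an $L_p$ *isotonic regression*, an isotonic $z$ minimizing $\|y-z\|_p$. Stout [19] computes it by partitioning. Each vertex holds an interval containing its regression value, vertices with the same interval are processed together, and a binary problem shrinks their intervals. For unweighted $L_1$ regression he notes that the binary problem is a bipartite matching. Later work reduced the time for high-accuracy regression on arbitrary DAGs to almost linear [5, 14].

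The purpose of the regression, however, is to recover $f$. One would like to know how accurately a given $f$ can be recovered on a given ordering, and how quickly that accuracy can be reached. Table 1 lists the closest published results. Least squares is not always the right procedure, since in several dimensions it is suboptimal when the noise is large [17]. For a related constraint, flows on trees, the minimax rate has recently been determined [21].

**Table 1** Earlier guarantees for estimating isotonic functions

| Ordered set | Guarantee |
|---|---|
| Linear | Local minimax results [2, 3]; confidence bands [7, 22] |
| 2-dim grid | Minimax up to logarithms; adaptation to special classes [4] |
| $d$-dim grid, or near-uniform random points | Minimax up to logarithms or constants; adaptation to special classes [6, 11] |
| Arbitrary | Upper bounds for block estimators [6]; entropy formula for worst-case $L_2$ risk, without an efficient algorithm [16] |

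Here partitioning is applied to intervals containing the unknown values $f_v$. A *band* is a pair $(a,b)$ of isotonic functions with $a\le b$. It *contains* $g$ if $a\le g\le b$. The *width* at $v$ is $b_v-a_v$, and $W(\delta)$ denotes the number of vertices of width at least $\delta$.

A band is $(\kappa,\mu)$-*irreducible* if, for every $\delta>0$ and every estimator $z$, the band contains an isotonic $g$ for which
$$\mathbb E\,\#\{v:\ |z_v-g_v|\ge \delta/\kappa\}\ \ge\ W(\delta)/\mu .$$
Here the band is fixed, and $z$ is computed from new data consisting of $g$ plus Gaussian noise. The estimator may be randomized, may depend on the band and on $\delta$, and may take unlimited time. If the band contains $f$, then $g$ is no farther from $f$, vertex by vertex, than the band's own error bound. Irreducibility is therefore a local notion of optimality.

The main result, Theorem 4.1, finds an $(O(\log^{5/2}n),O(\log^2n))$-irreducible band containing $f$, with high probability, in $O(m\log^4n)$ time. It requires Gaussian noise, or sub-Gaussian noise with $f$ in $[0,\sigma]$. The only flow computations used are blocking flows.

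Section 2 proves the lower bound behind irreducibility. Section 3 gives a simple cubic-time band for all sub-Gaussian noise, and Sect. 4 gives the partitioning algorithm. Section 5 derives local minimax bounds and compares them with $L_p$ regression. Section 6 contains final comments.

In the proofs the data are scaled so that $\sigma=1$. Let $L=\log_2(2n)$. A set $Y\subseteq V$ is *convex* if $u\preceq x\preceq v$ and $u,v\in Y$ imply $x\in Y$.

## 2 Sparse Sets

A set of vertices is *$k$-sparse* if each member is comparable to fewer than $k$ other members. Let $\alpha_k(Y)$ be the size of a largest $k$-sparse subset of $Y$. The 1-sparse sets are the antichains, which are the basis of a lower bound in [11]. The following extends that idea to all $k$.

For a band $(a,b)$, a number $h>0$, and an integer $i$, let
$$Y(h,i)=\{v:\ \lceil a_v/h\rceil=i,\ \ b_v\ge(i+1)h\}.$$
This set is convex because $a$ and $b$ are isotonic. Every vertex of width at least $2h$ belongs to one of these sets.

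**Lemma 2.1** *Let $(a,b)$ be a band, $h>0$, and $k$ a positive integer. Let $\eta=\min\{h,k^{-1/2}\}$ and $K=\sum_i\alpha_k(Y(h,i))$. For every estimator $z$, the band contains an isotonic $g$ such that, under $N(0,1)$ noise,*
$$\mathbb E\,\#\{v:|z_v-g_v|\ge\eta/2\}\ge K/(80L).$$

*Proof* First the sparse sets are replaced by convex ones. Fix $i$ and let $A$ be a largest $k$-sparse subset of $Y(h,i)$. Let $U$ consist of the vertices of $Y(h,i)$ that are $\succeq$ some member of $A$, and let
$$A^*=\{v\in U:\ \text{at most } k \text{ members of } U \text{ are} \preceq v\}.$$
Both $U$ and $A^*$ are convex.

If $v\in A\setminus A^*$, list the members of $U$ that are $\preceq v$ in topological order. The first $k$ belong to $A^*$. Conversely, each $u\in U$ is $\preceq$ at most $k$ members of $A$, since all of them are $\succeq$ a single member of $A$. Counting pairs gives $|A\setminus A^*|\le|A^*|$, so $|A^*|\ge|A|/2$.

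There are at most $k|A^*|$ pairs $u\preceq v$ in $A^*$. Hence at least half of the members of $A^*$ are $\preceq$ at most $2k$ members of $A^*$. These form a convex set $B_i$ with $|B_i|\ge|A|/4$.

For $v\in B_i$ let $D(v)=\{u\in B_i:u\preceq v\}$. There is a power of two, $s$, such that $s\le|D(v)|<2s$ for at least $K/(4L)$ vertices of $B=\bigcup_iB_i$. Call these vertices *targets*. Form $X\subseteq B$ by choosing each vertex independently with probability $q=1/(2s)$.

For a vertex $v$ with $\lceil a_v/h\rceil=i$, define $\chi_v\in\{0,1\}$ as follows.

- If $v\in B_i$, then $\chi_v=1$ iff $X\cap D(v)\neq\emptyset$.
- If $v\notin B_i$, then $\chi_v=1$ iff some member of $B_i$ precedes $v$.

Since $B_i$ is convex, $\chi$ is isotonic on $\{v:\lceil a_v/h\rceil=i\}$. Since $\eta\le h$, the function
$$g_v=\min\{b_v,\ h\lceil a_v/h\rceil+\eta\chi_v\}$$
is isotonic. It lies in the band, and it equals $ih+\eta\chi_v$ on $B_i$.

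Fix a target $v$, let $d=|D(v)|$, and condition on $X\setminus D(v)$. Let $e_0$ be the probability that $|z_v-g_v|\ge\eta/2$ when $X\cap D(v)=\emptyset$. Let $e_u$ be this probability when $X\cap D(v)=\{u\}$. The two functions $g$ differ by $\eta$ at no more than $2k$ vertices, including $v$, and agree elsewhere. Their Euclidean distance is thus at most $\sqrt2$. Therefore $e_0+e_u\ge2\Phi(-1/\sqrt2)>0.4$, where $\Phi$ is the normal distribution function.

Since $1/2\le dq<1$ and $(1-q)^d\ge1/4$, the probability of such an error at $v$ is at least
$$(1-q)^de_0+\sum_{u\in D(v)}q(1-q)^{d-1}e_u\ \ge\ \sum_{u\in D(v)}q(1-q)^d(e_0+e_u)\ \ge\ \frac1{20}.$$
Summing over the targets proves the bound on average over $X$, and hence for some $X$. □

## 3 Blocks

For $u\preceq v$, the *block* $[u,v]$ is $\{x:u\preceq x\preceq v\}$. Let $\bar y(u,v)$ be the mean of its data. Block means are the basis of the estimators in [6, 9], and on a linear order the band below is of the kind studied in [7, 22]. What is new is that it is irreducible on every DAG.

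**Lemma 3.1** *If every block with both endpoints in $Y$ has at most $s$ vertices, then $\alpha_{\lceil4s\rceil}(Y)\ge|Y|/(2L)$.*

*Proof* For $v\in Y$, let $d(v)$ and $e(v)$ count the members of $Y$ that are $\preceq v$ and $\succeq v$, respectively. Divide $Y$ into at most $2L$ layers according to $\lfloor\log_2(d(v)/e(v))\rfloor$. If $v\prec u$ are in the same layer, then $d(u)/d(v)$ and $e(v)/e(u)$ are at least 1 and have product less than 2. Hence $e(u)>e(v)/2$.

Suppose $v$ has $j\ge1$ successors in its layer. Count the pairs $(u,x)$ with $u$ in this layer, $x\in Y$, and $v\prec u\preceq x$. There are more than $je(v)/2$ of them. There are at most $se(v)$, because $u\in[v,x]$. Thus $j<2s$. The same holds for predecessors, so each layer is $\lceil4s\rceil$-sparse. □

**Theorem 3.2** *Suppose the noise is sub-Gaussian. Let $\lambda=\sqrt{2\ln(2n^3)}$ and*
$$a_x=\max_{u\preceq v\preceq x}\Big(\bar y(u,v)-\frac{\sigma\lambda}{\sqrt{|[u,v]|}}\Big),\qquad b_x=\min_{x\preceq u\preceq v}\Big(\bar y(u,v)+\frac{\sigma\lambda}{\sqrt{|[u,v]|}}\Big).$$
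*These can be computed in $O(n^3)$ time. With probability at least $1-1/n$ they form an $(18\lambda,\,160L^2)$-irreducible band containing $f$.*

*Proof* Given the transitive closure, each block mean takes $O(n)$ time. Both functions are isotonic by construction. By a union bound, with probability at least $1-1/n$ every block mean is within $\lambda/\sqrt{|[u,v]|}$ of its expectation. That expectation lies between $f_u$ and $f_v$, so $a\le f\le b$.

Let $W(\delta)>0$ and $h=\delta/2$. If $u\preceq v$ belong to $Y(h,i)$, then
$$h\le b_u-a_v\le2\lambda/\sqrt{|[u,v]|}.$$
Such blocks therefore have at most $s=4\lambda^2/h^2$ vertices, and in particular $s\ge1$. Let $k=\lceil4s\rceil\le5s$. Lemma 3.1 gives $\sum_i\alpha_k(Y(h,i))\ge W(\delta)/(2L)$. Now apply Lemma 2.1, where $\eta/2\ge\delta/(18\lambda)$. □

## 4 Partitioning

There may be $\Theta(n^2)$ blocks, and which ones are useful depends on $f$. Partitioning avoids examining them by letting the current intervals determine which values are averaged next. Arithmetic, rounding, and generating a random variate are taken to be unit-time operations.

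**Theorem 4.1** *Suppose $\sigma$ is known and either*

(a) *the noise is Gaussian, or*

(b) *the noise is sub-Gaussian and $f$ is known to take values in $[0,\sigma]$.*

*Then in $O(m\log^4n)$ time a randomized algorithm finds, with probability at least $1-1/n$, a $(\kappa,\mu)$-irreducible band containing $f$, where $\kappa=O(\log^{5/2}n)$ and $\mu=O(\log^2n)$. The implied constants are absolute.*

Sections 4.1 and 4.2 describe one stage. Part (a) is completed in Sect. 4.3 and part (b) in Sect. 4.4.

### 4.1 Groups and Pools

Let $\epsilon=1/560$, let $C$ be a sufficiently large absolute constant, and let $T$ be a bound on the number of stages. Put
$$\beta=\sqrt{CT\ln(nT)},\qquad t=\lceil C\ln(nT)\rceil .$$
The *scales* are the powers of two between $n^{-1/2}$ and $2\beta$. Their number $J$ is $O(\log nT)$, so we can fix $T=O(L^3)$ with $T>32J^2L$. Then $J$ and $t$ are $O(L)$, and $\beta=O(L^2)$. For a scale $h$ let
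$$r(h)=\lceil512\beta^2/h^2\rceil,\qquad k(h)=t\,r(h)\le516\,t\beta^2/h^2. \tag{1}$$

The algorithm maintains a band with all widths at most $2\beta$. A *dyadic interval* has the form $[ih,(i+1)h]$, with $i$ an integer and $h$ a power of two. The *scale of $v$* is the length of the longest dyadic interval in $[a_v,b_v]$, provided this is at least $n^{-1/2}$. Otherwise $v$ is idle.

The *group* $V[h,i]$ consists of the vertices of scale $h$ with $\lceil a_v/h\rceil=i$. Equivalently, these are the vertices with
$$(i-1)h<a_v\le ih,\qquad (i+1)h\le b_v<\begin{cases}(i+2)h& i\text{ even}\\ (i+3)h& i\text{ odd.}\end{cases} \tag{2}$$
Thus each group is convex, $V[h,i]\subseteq Y(h,i)$, and the widths in the group lie in $[h,4h)$.

Let $Y\subseteq V$, and let $Q\subseteq Y$ be a set of *pivots*. *Upper pools* of capacity $r$ are disjoint sets $S(q)\subseteq\{v\in Y:v\succeq q\}$, for $q\in Q$, each of size at most $r$. They are *near-maximum* if their total size is within $\epsilon|Y|$ of the largest possible. *Lower pools* $P(q)$ are defined in the same way with the order reversed. A vertex may be in both an upper pool and a lower pool. The Appendix shows how to find near-maximum pools for all groups in $O(m\log n)$ time.

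The next two lemmas show that random pivots admit nearly full pools unless $Y$ has a large sparse subset. The first is a capacitated version of Fulkerson's proof of Dilworth's theorem [10].

**Lemma 4.2** *For any $Y\subseteq V$ and positive integer $k$, there is a set $F$ of at least $k(|Y|-\alpha_k(Y))$ pairs $u\prec v$ in $Y$ such that each vertex is the lower end of at most $k$ pairs and the upper end of at most $k$ pairs.*

*Proof* Take a left and a right copy of $Y$. Join a source to each left vertex, and each right vertex to a sink, with capacity $k$. Join left $u$ to right $v$ with capacity 1 whenever $u\prec v$.

Given a cut, let $A$ be the vertices whose left copy is on the source side and whose right copy is on the sink side. The cut has capacity at least $k(|Y|-|A|)+e(A)$, where $e(A)$ counts the comparable pairs in $A$. Deleting a member of $A$ that is comparable to at least $k$ others does not increase this expression. Repeated deletions leave a $k$-sparse set, so every cut has capacity at least $k(|Y|-\alpha_k(Y))$. An integral maximum flow gives $F$. □

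**Lemma 4.3** *Let $r=r(h)$, $k=k(h)$, and $|Y|>k$. Choose each vertex of $Y$ to be a pivot independently with probability $1/r$, and let $\Delta=\alpha_k(Y)+4\epsilon|Y|$. With probability at least $1-|Y|(nT)^{-10}$, any near-maximum upper pools omit at most $\Delta$ vertices of $Y$ and satisfy $\sum_{q}(r-|S(q)|)\le\Delta$, and the same is true of lower pools.*

*Proof* Fix $F$ from Lemma 4.2. Let $X_v$ be the number of pivots $q$ with $(q,v)\in F$. Its mean is at most $k/r=t$. By Bernstein's inequality, $|X_v-\mathbb EX_v|\le\epsilon t$ except with probability $2e^{-\epsilon^2t/3}$. The same bound applies with the order reversed. Since $|Y|/r>t$, it also applies to the event $r|Q|\le(1+\epsilon)|Y|$. For large $C$, all of these events hold with the stated probability.

For each pair $(q,v)\in F$ with $q\in Q$, assign a fraction $1/((1+\epsilon)t)$ of $v$ to $q$. At most one unit of each vertex is assigned, and each pivot receives at most $r$. The total assigned is at least
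$$\frac{|F|/r-\epsilon t|Y|}{(1+\epsilon)t}\ \ge\ |Y|-\alpha_k(Y)-2\epsilon|Y|.$$
By integrality of flows there are pools this large. Near-maximum pools therefore have total size at least $|Y|-\alpha_k(Y)-3\epsilon|Y|$. Subtracting this from $|Y|$ and from $r|Q|$ gives the two bounds. Lower pools are symmetric. □

### 4.2 A Stage

Each stage uses a set of *available* vertices. In part (a) all vertices are available. For each group $V[h,i]$, let $Y$ be its available vertices, let $r=r(h)$, and do the following.

1. Choose each vertex of $Y$ to be a pivot with probability $1/r$. Find near-maximum upper and lower pools in $Y$.
2. For each pool of size at least $r/2$, use fresh data to estimate the mean of $f$ on the pool.
3. If $S(q)$ has estimate $x$, set $b_q\leftarrow\min\{b_q,x+h/16\}$. If $P(q)$ has estimate $x$, set $a_q\leftarrow\max\{a_q,x-h/16\}$.

After all groups have been processed, two traversals of $G$ set $b_v\leftarrow\min_{u\succeq v}b_u$ and $a_v\leftarrow\max_{u\preceq v}a_u$. If this gives $a_v>b_v$ anywhere, the algorithm halts with failure. Including the formation of the groups, a stage takes $O(m\log n)$ time.

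Call a stage *accurate* if every estimate in step 2 is within $h/16$ of the true mean, and the conclusion of Lemma 4.3 holds in every group with $|Y|>k(h)$.

**Lemma 4.4** *If the band contains $f$ before an accurate stage, then it contains $f$ afterwards. Moreover, in each group $V[h,i]$ at least $|Y|/2-70\alpha_{k(h)}(Y)$ vertices of $Y$ finish with width less than $h$.*

*Proof* The mean of $f$ on $S(q)$ is at least $f_q$, and its mean on $P(q)$ is at most $f_q$. Hence step 3 preserves $a\le f\le b$. So do the traversals, since $f$ is isotonic.

If $|Y|\le k(h)$ then $Y$ is $k(h)$-sparse and the second claim is trivial. Otherwise let $\Delta$ be as in Lemma 4.3. By (2), we may shift all values so that $0\le f\le4h$ on $Y$. For each pivot define the padded mean
$$s(q)=\frac1r\Big(\sum_{u\in S(q)}f_u+4h\,(r-|S(q)|)\Big).$$
This is at least $f_q$, and at least the mean of $f$ on $S(q)$ when $S(q)$ is nonempty. Since $s(q)\ge0$ and $|P(q)|\le r$,
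$$\sum_q\sum_{v\in P(q)}(s(q)-f_v)\ \le\ \Big(\sum_{v\in Y}f_v+4h\Delta\Big)-\Big(\sum_{v\in Y}f_v-4h\Delta\Big)=8h\Delta .$$
Every term on the left is nonnegative, because $f_v\le f_q\le s(q)$. At most $32\Delta$ terms therefore exceed $h/4$.

At most $\Delta$ vertices of $Y$ are in no lower pool. At most $2\Delta/r$ pivots have $|S(q)|<r/2$, and their lower pools hold at most $2\Delta$ vertices. Apart from these $35\Delta$ exceptions, every $v\in Y$ is in some $P(q)$ and finishes with
$$b_v\le b_q\le s(q)+h/8\le f_v+3h/8 .$$
Symmetrically, $a_v\ge f_v-3h/8$ with at most $35\Delta$ exceptions. Finally, $70\Delta=70\alpha_{k(h)}(Y)+|Y|/2$. □

### 4.3 Gaussian Noise

Fresh data are obtained by the standard device of splitting a Gaussian observation (see [15]). At each vertex draw independent $N(0,T+1)$ variables $\gamma^0,\dots,\gamma^T$, with average $\bar\gamma$, and set $y^j_v=y_v+\gamma^j-\bar\gamma$. The $y_v^j$ are jointly Gaussian and uncorrelated, so they are independent. Each has mean $f_v$ and variance $T+1$.

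The initial band is
$$a_v=\max_{u\preceq v}y^0_u-\beta,\qquad b_v=\min_{u\succeq v}y^0_u+\beta .$$
Stage $j$ estimates the mean of a pool by averaging $y^j$ over it. The pools are independent of $y^j$, and $h/16\ge\beta/\sqrt{r/2}$. For large $C$, each estimate is therefore inaccurate with probability at most $(nT)^{-10}$. The same bound holds for each event $|y^0_v-f_v|>\beta$. Together with Lemma 4.3, this shows that with probability at least $1-1/(2n)$ the initial band contains $f$ and every stage is accurate. Assume this event.

Only the following weaker form of Lemma 4.4 is needed. In each stage and each group,
$$\#\{v\in V[h,i]\text{ finishing with width}<h\}\ \ge\ \tfrac1{16}|V[h,i]|-71\,\alpha_{k(h)}(V[h,i]). \tag{3}$$

Let $N_h$ and $N_h'$ be the numbers of vertices of scale at least $h$ before and after a stage. Intervals only shrink, so $N_h'\le N_h$. The algorithm stops at the first stage in which
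$$N'_h\ge\Big(1-\frac1{32J}\Big)N_h\quad\text{for every scale }h, \tag{4}$$
and it returns the band it held at the *start* of that stage.

A given scale can violate (4) at most $32J\ln n+1\le32JL$ times. There are thus at most $32J^2L+1\le T$ stages, and the total time is $O(m\log^4n)$.

It remains to prove irreducibility. If $\delta\le4/\sqrt n$, apply Lemma 2.1 with $h=\delta/2$ and $k=n$. Every set is $n$-sparse and $\eta\ge\delta/4$, which gives the required bound.

Now let $\delta>4/\sqrt n$ and $W(\delta)>0$. Every vertex of width at least $\delta$ has scale greater than $\delta/4$. Among these scales let $h$ have the most vertices, say $M$. Then $M\ge W(\delta)/J$ and $M\ge N_h/J$. By (4), at most $N_h/(32J)\le M/32$ of these vertices finish the last stage with width less than $h$. Summing (3) over $i$ gives
$$\sum_i\alpha_{k(h)}(V[h,i])\ \ge\ \frac M{32\cdot71}\ \ge\ \frac{W(\delta)}{2272\,J},\qquad\text{where }h>\delta/4. \tag{5}$$

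Apply Lemma 2.1 with this $h$ and $k=k(h)$, recalling that $V[h,i]\subseteq Y(h,i)$. By (1), $\eta\ge h/(23\beta\sqrt t)$. The band is therefore irreducible with $\kappa=184\beta\sqrt t=O(L^{5/2})$ and $\mu=O(JL)=O(L^2)$. This proves Theorem 4.1(a).

### 4.4 Bounded Range

For part (b), the initial band is $a=0$, $b=1$, so every group has $h\le1$. An observation can no longer be split, so the vertices are split instead. Give each vertex an independent uniform color from $\{1,\dots,2T\}$. In stage $j$ the available vertices are those of color at least $j$. The mean of a pool is estimated by averaging the data at its vertices of color $j$, and the update is skipped if there are none.

Condition on the color classes $1,\dots,j-1$, their data, and all pivots chosen so far. This determines the pools of stage $j$. Each available vertex then has color $j$ independently with probability at least $1/(2T)$, and its noise has not been examined.

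By a Chernoff bound, a pool of size at least $r/2$ has at least $r/(8T)\ge64C\ln(nT)/h^2$ vertices of color $j$, except with probability $(nT)^{-16C}$. Given their number, they are a uniform sample of the pool. Hoeffding's inequality for sampling without replacement [12] bounds the sampling error by $h/32$, and the sub-Gaussian bound does the same for the mean noise. For large $C$, the estimate is inaccurate with probability at most $(nT)^{-10}$. As before, all stages are accurate with probability at least $1-1/(2n)$.

One must still rule out a group consisting mostly of unavailable vertices. Groups depend on the colors, so a bound over all convex sets is needed.

**Lemma 4.5** *Let $Z$ contain each vertex independently with probability $1/2$, and let $s=2\ln(6n^2)$. With probability at least $1-1/(3n)$, every convex $Y$ and every integer $k\ge70s$ satisfy $|Y\cap Z|\ge|Y|/8-\alpha_k(Y)$.*

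*Proof* For $Q\subseteq V$, let $H(Q)$ be the union of the blocks with both endpoints in $Q$. For nonempty $Q$, the inequality
$$|H(Q)\cap Z|\ge|H(Q)|/4-s|Q|$$
can fail only if $|H(Q)|>4s|Q|$. It then fails with probability at most $e^{-|H(Q)|/8}\le(6n^2)^{-|Q|}$. Summing over $Q$, it holds for all $Q$ with probability at least $1-1/(3n)$.

Fix such a $Z$, a convex $Y$, and $\alpha=\alpha_k(Y)$. By Lemma 4.2, at most $2\alpha$ vertices of $Y$ have fewer than $k/2$ predecessors in $Y$, and likewise for successors. Choose $Q\subseteq Y$ at random with rate $1/(16s)$. Each of the other vertices lies in $H(Q)$ with probability at least $1-2e^{-70/32}>3/4$. Since $H(Q)\subseteq Y$, taking expectations gives
$$|Y\cap Z|\ge\tfrac3{16}(|Y|-4\alpha)-\tfrac1{16}|Y|\ge|Y|/8-\alpha.\qquad\square$$

Let $Z$ be the vertices of color greater than $T$, which are always available. Groups are convex, $k(h)\ge70s$, and $\alpha_k$ is monotone under inclusion. Lemmas 4.4 and 4.5 therefore imply (3). The rest of Sect. 4.3 is unchanged, and Theorem 4.1 is proven.

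### 4.5 Multidimensional Orderings

**Corollary 4.6** *For $n$ distinct points in $d$-dimensional space with the componentwise ordering, under assumption (a) or (b), the band of Theorem 4.1 can be found in $O(n\log^{d+3}n)$ time. The constant in the time depends on $d$, but $\kappa$ and $\mu$ do not.*

*Proof* In $O(n\log^{d-1}n)$ time one can construct a DAG of that size which contains the points and induces their ordering [20] (see also [19, Sect. 4]). Maintain $a$ and $b$ on the whole DAG, allowing infinite values at the added vertices. These vertices are not counted, and they are never pivots or pool members. Any of them lying between two members of a group satisfies (2), so it can be kept with that group for routing. □

## 5 Local Optimality

### 5.1 $L_p$ Error

For $1\le p<\infty$, the *local minimax risk* at $f$ with radius $\rho$ is
$$\mathcal M_p(f,\rho)=\inf_z\ \sup_{g:\ \|g-f\|_p\le\rho}\big(\mathbb E\|z-g\|_p^p\big)^{1/p}.$$
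Here $g$ is isotonic, with values in $[0,\sigma]$ in case (b), and $z$ is computed from $g$ plus Gaussian noise. The estimator may be designed for this particular $f$ and $\rho$.

**Corollary 5.1** *Assume (a) or (b) of Theorem 4.1, and let $\Lambda_p=\kappa(\mu L)^{1/p}=O(\log^{5/2+3/p}n)$. For each $f$ there are nonrandom radii $\rho_p(f)$, $1\le p<\infty$, such that*
$$\mathcal M_p(f,\rho_p(f))\ge\rho_p(f)/\Lambda_p ,$$
*and with probability at least $1-1/n$ the isotonic estimate $\hat f=(a+b)/2$ satisfies*
$$\|\hat f-f\|_p\le\|b-a\|_p\le\rho_p(f)\quad\text{for all }p .$$

*Proof* Let $\rho_p(f)$ be the supremum of the $\rho\ge0$ with $\mathcal M_p(f,\rho)\ge\rho/\Lambda_p$. It is finite, because the estimator that returns the data has bounded risk. Since $\mathcal M_p$ is nondecreasing in $\rho$, the first inequality holds.

Suppose the band is irreducible and contains $f$. Let its widths be $w_1\ge\dots\ge w_n$, and assume $\rho=\|b-a\|_p>0$. Since $\sum_{j\le n}1/j\le L$, some $j$ has $jw_j^p\ge\rho^p/L$. Apply irreducibility with $\delta=w_j$. Every estimator then has
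$$\mathbb E\|z-g\|_p^p\ge(w_j/\kappa)^p\,j/\mu\ge(\rho/\Lambda_p)^p$$
for some $g$ in the band. This $g$ is within distance $\rho$ of $f$, so $\rho\le\rho_p(f)$. □

The neighborhood in the lower bound has the same radius as the error guarantee. The algorithm does not need to know $p$ or this radius.

If a band containing $f$ is known in advance, it can be intersected with the initial band. The same proof then bounds the error by $\Lambda_p$ times the minimax risk over the known band.

### 5.2 The Number of Errors

There is also a combinatorial description of how many vertices can be estimated to a given accuracy. For $0<\delta\le\sigma$ let $k_\delta=\lceil C'L^5\sigma^2/\delta^2\rceil$, where $C'$ is a sufficiently large absolute constant. Call distinct vertices $u,v$ *$\delta$-neighbors* if they are comparable and $|f_u-f_v|\le\delta$. Let $D_f(\delta)$ be the size of a largest set in which every member has fewer than $k_\delta$ $\delta$-neighbors within the set.

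**Corollary 5.2** *Suppose the noise is Gaussian.*

(a) *With probability at least $1-1/n$, the band of Theorem 4.1 contains $f$ and has $W(\delta)=O(D_f(\delta)\log n)$ for all $0<\delta\le\sigma$.*

(b) *For each such $\delta$ and each estimator there is an isotonic $g$ with $\|g-f\|_\infty\le\delta$ for which the expected number of errors of size $\Omega(\delta/\log^{5/2}n)$ is $\Omega(D_f(\delta)/\log n)$.*

*Proof* (a) If $\delta\le4/\sqrt n$, then $k_\delta\ge n$ and $D_f(\delta)=n$. Otherwise take the sparse sets counted in (5). Keep those whose index $i$ lies in the residue class modulo 8 with the largest total size. By (2), values of $f$ in different retained sets differ by more than $4h>\delta$. By (1), $k(h)\le k_\delta$. Their union shows that $D_f(\delta)=\Omega(W(\delta)/J)$.

(b) Apply Lemma 2.1 to the band $(f-\delta,f+\delta)$ with $h=\delta$ and $k=k_\delta$. The sets $Y(\delta,i)$ cover $V$, and $f$ varies by less than $\delta$ on each. Hence $K\ge D_f(\delta)$. □

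### 5.3 Comparison with Isotonic Regression

Computing an exact regression does not give these guarantees.

**Proposition 5.3** *Fix $1\le p<\infty$ and $0<\gamma<1/4$. There are trees with $n\to\infty$ on which, for $f=0$ and $N(0,1)$ noise, the following hold with probability tending to 1. Every $L_p$ isotonic regression has error $\Omega(n^{-\gamma})$ at all but $o(n)$ vertices. The band of Theorem 4.1 contains $f$ and has width less than $n^{-1/2+\gamma}$ at all but $o(n)$ vertices.*

*Proof* Take a path $x_1\prec\dots\prec x_N$ and $w=\lceil N^{1-\gamma}\rceil$ leaves, each with an edge to $x_1$. For $\delta=n^{-1/2+\gamma}$ we have $D_f(\delta)\le w+k_\delta=O(n^{1-\gamma})$. The claim about the band follows from Corollary 5.2(a).

Let $z$ be an $L_p$ isotonic regression. Let $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$ and $\theta=cw/N\le1$, where $c>0$ is a small constant. Suppose $z_{x_1}\le\theta$. Let $X$ consist of the path vertices with $z_v\le\theta$, which form a prefix, and the leaves with $y_v>\theta$. Raising $z$ slightly on $X$ keeps it isotonic. Since $z$ is optimal, $z\le\theta$ on $X$, and the loss is convex, almost surely
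$$\sum_{v\in X}\psi(y_v-\theta)\le0 .$$

With probability tending to 1, at least $w/50$ leaves have $y_v\ge2$, so the leaves contribute at least $w/50$. The path terms are independent, with bounded variance and mean at least $-C_p\theta$ for a constant $C_p$. By Kolmogorov's inequality, with probability tending to 1 every prefix contributes at least $-C_pcw-N^{3/4}$. For small $c$ the total is positive, a contradiction. Thus $z>\theta$ on the entire path. □

## 6 Final Comments

Table 2 summarizes the algorithms. In each case $\mu=O(\log^2n)$, $\sigma$ is known, and the probability of success is at least $1-1/n$.

**Table 2** Irreducible bands obtained here

| Ordered set | Assumption | Time | $\kappa$ |
|---|---|---|---|
| Arbitrary | Sub-Gaussian noise | $O(n^3)$ | $O(\log^{1/2}n)$ |
| Arbitrary | Theorem 4.1(a) or (b) | $O(m\log^4n)$ | $O(\log^{5/2}n)$ |
| $d$-dim, arbitrary points | Theorem 4.1(a) or (b) | $O(n\log^{d+3}n)$ | $O(\log^{5/2}n)$ |

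The constants in Sect. 4 are large, and no claim is made that the algorithm is practical as stated or that the logarithmic factors are best possible.

The lower bounds use Gaussian noise of level $\sigma$. Theorem 4.1(b) applies to binary data, but it does not capture the better accuracy possible when the probabilities are close to 0 or 1. Unequal weights and unknown $\sigma$ are not treated. It also remains open whether near-linear time is possible for general sub-Gaussian noise when the range of $f$ is unrestricted.

## Appendix: Computing the Pools

Finding upper pools is a bipartite assignment problem. Each pivot has capacity $r$, each vertex of $Y$ has capacity 1, and $q$ is joined to $v$ when $q\preceq v$.

Run $1/\epsilon$ phases of the shortest augmenting path method [13], stopping earlier if no augmenting path exists. Each phase finds a blocking flow in the level graph and increases the length of the shortest augmenting path. Afterwards every augmenting path passes through at least $1/\epsilon$ assigned vertices. The difference from an optimal assignment contains augmenting paths that are disjoint on $Y$, one for each missing unit. The assignment is therefore within $\epsilon|Y|$ of optimal.

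The bipartite graph is not constructed. As in [8, 20], its edges are represented by paths. Since a group is convex, these paths lie in the subgraph that the group induces. Let $m'$ be the number of vertices and edges of that subgraph.

Give level 0 to the pivots with unused capacity. Let $D_j$ be the vertices of the group that are reachable from a pivot of level $j$ but from none of lower level. Give level $j+1$ to each unlabeled pivot whose pool meets $D_j$. Stop at the first $D_j$ containing an unassigned vertex of $Y$. This takes $O(m')$ time.

Each union $D_0\cup\dots\cup D_j$ is closed under taking successors in the group. Hence a path from a pivot of level $j$ to a vertex of $D_j$ stays within $D_j$. The level graph is thus represented by an acyclic network with a separate node for each pivot and the following arcs:

- from the source to each pivot of level 0, with its unused capacity;
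- from each pivot $q$ of level $j$ to the vertex $q$, if that vertex is in $D_j$, with unbounded capacity;
- the edges of $G$ within each $D_j$, with unbounded capacity;
- from each assigned $v\in D_j$ to its pivot, if that pivot has level $j+1$, with capacity 1;
- from each unassigned vertex of $Y$ in the last level to the sink, with capacity 1.

An integral blocking flow takes $O(m'\log n)$ time using dynamic trees [18].

To recover the assignment, create one token labeled $q$ for each unit of flow leaving pivot $q$. There are at most $|Y|$ tokens. Move them through each $D_j$ in topological order according to the flow, storing them in balanced trees that support splitting and concatenation. A similar method extracts chains in [1]. A vertex whose unit-capacity arc carries flow keeps one token and is assigned to that token's pivot.

This uses $O(m')$ tree operations. The groups are disjoint and $1/\epsilon$ is constant, so all upper pools are found in $O(m\log n)$ time. Lower pools are found by reversing the edges.
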